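\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Faster exact algorithms for network construction with weighted pairwise connection times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The edges of a network with $n$ vertices and $m$ edges are built one at a time, and the weighted sum of the times at which $r$ given pairs of vertices become connected is to be minimized. On trees with a fixed number $l$ of leaves we solve this problem in $O(n^{l+1})$ time, improving Averbakh's bound $O(n^{l+2})$, and we show that it is W[1]-hard with respect to $l$. On general networks we replace his bound $O(n^{2r-2}+n^3)$ for fixed $r$ by $2^{O(r\log r)}(m+n\log n)$. Unless FPT${}={}$W[1], the exponent $r\log r$ cannot be reduced by any computable unbounded nondecreasing factor, even if all pairs share a vertex.

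\section{Introduction}

When a transportation or communication network is built or repaired with limited resources, its parts come into service gradually, and the order of the work determines how long each connection is unavailable. Network construction problems ask for the best order. Averbakh and Pereira studied the weighted sum of the times at which vertices are joined to a depot \cite{AP12}, and the maximum lateness of connections between pairs of vertices \cite{AP18}. The first of these problems is also known as expanding search \cite{AL}. It is NP-hard even on cactuses \cite{WA}; exact and approximation algorithms for it are given in \cite{HLM,GHKS}.

We consider the pairwise version of the weighted sum objective, introduced by Averbakh \cite{Av}. He proved strong NP-hardness on stars and gave two algorithms. One takes $O(n^{l+2})$ time on a tree with $n$ vertices and a fixed number $l$ of leaves. The other takes $O(n^{2r-2})$ time, after $O(n^3)$ pre-processing, on a general network with a fixed number $r$ of pairs of positive weight; the exponent drops to $r-1$ if the pairs share a vertex. To our knowledge these are still the best bounds. We improve both.

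First, we solve the problem on trees in $O(n^{l+1})$ time for fixed $l$, and in particular on paths in $O(n^3)$ time instead of $O(n^4)$. The algorithm of \cite{Av} tries every edge of every subtree as the last edge to be built. We prove an exchange property that leaves only $3n^l$ trials in total. We also show that the problem is W[1]-hard with respect to $l$, and that an exponent below $l$, for a fixed $l\ge3$, would give a polynomial improvement over exhaustive search for minimum-weight $l$-cliques with polynomially bounded weights.

Second, we solve the problem on general networks with $m$ edges in $2^{O(k\log k)}(m+n\log n)$ time, where $k\le 2r$ is the number of vertices that occur in the pairs. Thus the degree of the polynomial no longer depends on $r$. This algorithm is specific to the weighted sum objective, whereas the corresponding algorithm of \cite{Av} also handles other nondecreasing objectives.

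Third, we show that the order of the exponent in the last bound is optimal unless FPT${}={}$W[1], already for expanding search. In particular, under this assumption there is no $2^{O(r)}n^{O(1)}$ algorithm of the kind known for Steiner trees \cite{DW}. None of our hardness results uses the stronger Exponential Time Hypothesis (cf.\ the subexponential algorithm for Steiner trees recently announced in \cite{HM}).

\section{The problem}\label{problem}

Let $G=(V,E)$ be a connected undirected network with $|V|=n$, $|E|=m$ and edge lengths $c_e>0$. Building edge $e$ takes $c_e$ units of time. Edges are built one after another, starting at time $0$, and a new edge need not touch those already built. Every pair $\{u,v\}$ of distinct vertices has a weight $w_{\{u,v\}}\ge 0$. Its \emph{connection time} $t_{\{u,v\}}$ is the first instant at which the completed edges contain a path from $u$ to $v$. Following \cite{Av}, we call pairs of positive weight \emph{relevant pairs}, or \emph{r-pairs}. Their set is $\mathcal R$, and $r=|\mathcal R|$. Vertices that belong to r-pairs are \emph{terminals}; their set is $U$, and $k=|U|$.

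A \emph{schedule} is a sequence of distinct edges that connects all r-pairs. \textbf{Problem A} is to find a schedule of minimum \emph{cost} $\sum_{\{u,v\}\in\mathcal R}w_{\{u,v\}}t_{\{u,v\}}$. The minimum is denoted $Z^*$. We will usually write the cost as
\begin{equation}\label{cost}
\sum_e c_e\cdot(\mbox{weight of the r-pairs not yet connected when $e$ is started}).
\end{equation}
An edge that closes a cycle can be skipped, and edges can be appended at no cost, so some optimal schedule builds a spanning tree. If all r-pairs contain a common vertex, the \emph{depot}, we have the expanding search problem. In that case it suffices to consider schedules in which each edge attaches a new vertex to the component of the depot \cite[Section 2]{Av}.

We write $[a:b]=\{a,a+1,\dots,b\}$, and count each arithmetic operation as one step. For parameterized complexity see \cite{book}. We use the fact that the following problem is W[1]-complete with respect to $K$.

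\emph{MULTICOLORED CLIQUE}. Given a graph whose vertices are divided into $K$ classes of size $N$, is there a clique with one vertex in each class?

\section{Problem A on trees}

In this section $G$ is a tree $T$ with $l$ leaves. A \emph{subtree} has at least one edge and is identified with its edge set. For $X\subseteq E$, let $W(X)$ be the total weight of the pairs whose paths lie in $X$. The indicator of the event that $X$ contains a given path is supermodular, so
\begin{equation}\label{super}
W(X\cap Y)+W(X\cup Y)\ge W(X)+W(Y)\qquad\mbox{for all }X,Y\subseteq E.
\end{equation}
Deleting an edge $f$ from a subtree $H$ leaves two components. Their edge sets $L,R$, which may be empty, are the \emph{sides} of $f$ in $H$. Clearly,
\begin{equation}\label{sep}
W(X)=W(X\cap L)+W(X\cap R)\qquad\mbox{for all }X\subseteq L\cup R.
\end{equation}

Let $\sigma$ be a sequence of all edges of $H$, and let $P_g$ be the set of edges that precede $g$ in $\sigma$. The \emph{gain} of $\sigma$ is
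\[
\Gamma(\sigma)=\sum_{g\in H}c_gW(P_g).
\]
By (\ref{cost}), the cost of $\sigma$ for the r-pairs within $H$ is $W(H)\sum_{g\in H}c_g-\Gamma(\sigma)$. We therefore call $\sigma$ \emph{optimal for $H$} if it has maximum gain, and denote this maximum by $\Gamma^*(H)$.

\subsection{Hardness on a subdivided star}

A \emph{subdivided star} consists of paths, called \emph{legs}, that share one endpoint $o$ and are otherwise disjoint. An instance on such a tree is \emph{central} if the path of every r-pair contains $o$.

\begin{thm}\label{hardtree}
The following statements hold even for central instances with polynomially bounded integer data.

a) Problem A is W[1]-hard with respect to $l$.

b) Fix $l\ge3$ and $\alpha\ge2$. If Problem A with $l$ leaves can be solved in $O(n^\alpha)$ time, then a minimum-weight $l$-clique in an $N$-vertex graph with polynomially bounded integer edge weights can be evaluated in $O(N^\alpha\log N)$ time.
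\end{thm}

\textbf{Proof}. Consider a complete $l$-partite graph, $l\ge 3$, whose classes are copies of $[1:N]$ and whose edges have integer weights of absolute value at most $\omega$, $\omega\ge1$. We reduce to Problem A the question whether some $l$-clique has positive weight. As in the reductions of \cite{LRK,Av}, the weights of the pairs will be made nonnegative by adding a term whose contribution does not depend on the schedule.

Put $b=l^4\omega$ and $\Lambda=4lNb$. The tree has $l$ legs. Leg 1 has $N$ edges of length $c_1=\Lambda$, and each leg $i\ge2$ has $2N$ edges of length $c_i=1$.

In a central instance we may assume that each leg is built outward from $o$. Indeed, reorder the edges by the times at which their outer endpoints become connected to $o$, breaking ties outward. No vertex is connected to $o$ later than before, and an r-pair is connected exactly when both of its vertices are connected to $o$. A schedule is thus a monotone path through \emph{states} $x=(x_1,\dots,x_l)$, where $x_i$ counts the completed edges of leg $i$. With $\mathbf e_i$ denoting the $i$-th unit vector, a step from $x$ to $x+\mathbf e_i$ gains $c_iW(x)$.

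Call a function $F$ of the state \emph{pairwise} if $F(0)=0$ and $F$ is a sum of functions of at most two coordinates. Such a function satisfies
\[
F(x)=\sum_iF(x_i\mathbf e_i)+\sum_{i<j}\bigl(F(x_i\mathbf e_i+x_j\mathbf e_j)-F(x_i\mathbf e_i)-F(x_j\mathbf e_j)\bigr).
\]
Hence $W=F$ for the following, possibly negative, weights. The pair formed by $o$ and the $a$-th vertex of leg $i$ gets $F(a\mathbf e_i)-F((a-1)\mathbf e_i)$. The pair formed by the $a$-th vertex of leg $i$ and the $a'$-th vertex of leg $j\ne i$ gets
\[
F(z)-F(z-\mathbf e_i)-F(z-\mathbf e_j)+F(z-\mathbf e_i-\mathbf e_j),\qquad z=a\mathbf e_i+a'\mathbf e_j.
\]

We use two pairwise functions. The first is $\varphi(x)=t(x)^2+t(x)-\sum_ic_i^2x_i$, where $t(x)=\sum_ic_ix_i$. It satisfies
\[
\varphi(x+\mathbf e_i)-\varphi(x)=c_i(2t(x)+1).
\]
So all weights that it assigns are at least 1. Moreover, $c_i\varphi(x)+c_j\varphi(x+\mathbf e_i)$ is symmetric in $i$ and $j$. Exchanging consecutive steps therefore does not change the gain due to $\varphi$, and this gain is the same for all monotone paths.

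To define the second function, say that in state $x$ leg 1 \emph{selects} vertex $x_1+1$ of class 1 if $x_1<N$, and leg $i\ge2$ selects vertex $(x_i+1)/2$ of class $i$ if $x_i$ is odd. Let $\nu(x)$ be the number of odd values among $x_2,\dots,x_l$, and put
\[
h(x)=(\mbox{weight of the clique on the selected vertices})-l^2\omega\,\nu(x)(l-1-\nu(x)).
\]
Then $h$ is pairwise and $|h|\le b$. We choose the weights so that $W=4b\varphi+h$; they are nonnegative integers. Only the gain due to $h$ depends on the schedule.

The steps in legs $2,\dots,l$ contribute less than $2lNb=\Lambda/2$ to this gain in absolute value. Consider a step in leg 1 from a state $x$. If $\nu(x)=0$, then $h(x)=0$. If $0<\nu(x)<l-1$, then $h(x)<0$. If $\nu(x)=l-1$, then $h(x)$ is the weight of an $l$-clique. Thus, if no $l$-clique has positive weight, the gain due to $h$ is always below $\Lambda/2$. If the clique $(a_1,\dots,a_l)$ has positive weight, build $a_1-1$ edges of leg 1, then $2a_i-1$ edges of each leg $i\ge2$, then one edge of leg 1, then the rest of legs $2,\dots,l$, and finally the rest of leg 1. One step in leg 1 contributes at least $\Lambda$ and the others contribute 0, so the gain due to $h$ exceeds $\Lambda/2$.

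The instance has $n=(2l-1)N+1$ vertices and is constructed in $l^{O(1)}N^2$ time. For a), start from MULTICOLORED CLIQUE with $K=l$, give weight 0 to edges and $-1$ to non-edges, and add 1 to all weights between classes 1 and 2. For b), take $l$ copies of the vertex set, negate the edge weights, and give a sufficiently negative weight to non-edges and to pairs of copies of one vertex. The optimal clique weight is then found by binary search on a constant added to all weights between classes 1 and 2. $\Box$

\subsection{A faster dynamic programming algorithm}

From now on $l$ is fixed. The speed-up comes from the following exchange property. It plays the role that monotonicity of roots plays in Knuth's algorithm for optimal search trees \cite{Kn}.

\begin{lem}\label{exchange}
Let $f$ be an edge of a subtree $H$, with sides $L$ and $R$, and let $H'$ be a subtree with $L\cup\{f\}\subseteq H'\subseteq H$. If some optimal sequence for $H$ ends with $f$, then some optimal sequence for $H'$ builds all edges of $L$ before $f$.
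\end{lem}

We will prove it by recombining two sequences. The resulting precedence relations may have cycles, so we first extend the gain to such relations. A \emph{tournament} $D$ on $H$ contains exactly one of the arcs $g\to g'$ and $g'\to g$ for any two distinct $g,g'\in H$. Put
\[
D_g=\{g'\in H: g'\to g\},\qquad \Gamma(D)=\sum_{g\in H}c_gW(D_g).
\]
Sequences correspond to transitive tournaments. The next lemma is a set-function form of a theorem of Amb\"uhl and Mastrolilli \cite{AM} on precedence constrained scheduling, which answered a question from \cite{CH,CS}. Its proof adapts their idea of reversing arcs on directed triangles.

\begin{lem}\label{tour}
Every tournament $D$ on $H$ satisfies $\Gamma(D)\le\Gamma^*(H)$. If equality holds, then for every $f\in H$ there is an optimal sequence for $H$ in which the set of predecessors of $f$ is $D_f$.
\end{lem}

\textbf{Proof}. See Appendix. $\Box$

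\medskip
\textbf{Proof of Lemma \ref{exchange}}. Let $\sigma$ be an optimal sequence for $H$ that ends with $f$, with predecessor sets $Q_g$. Let $\tau$ consist of an optimal sequence for $H'$ followed by the edges of $H\setminus H'\subseteq R$ in any order, with predecessor sets $P_g$.

Define a tournament $J$ on $H$ as follows. It agrees with $\sigma$ on $L$ and with $\tau$ on $R\cup\{f\}$. It has the arc $a\to f$ for every $a\in L$. For $a\in L$ and $a'\in R$, it has the arc $a\to a'$ if $a$ precedes $a'$ in at least one of $\sigma,\tau$, and the opposite arc otherwise. Define a tournament $M$ in the same way with $L$ and $R$ interchanged. Explicitly,
\[
\begin{array}{lll}
g\in L: & J_g=(Q_g\cap L)\cup(P_g\cap Q_g\cap R), & M_g=P_g\cup(Q_g\cap R),\\[2pt]
g\in R: & J_g=P_g\cup(Q_g\cap L), & M_g=(Q_g\cap R)\cup(P_g\cap Q_g\cap L),\\[2pt]
g=f: & J_f=L\cup(P_f\cap R), & M_f=R\cup(P_f\cap L).
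\end{array}
\]
We claim that for every $g\in H$,
\begin{equation}\label{uncross}
W(J_g)+W(M_g)\ge W(P_g)+W(Q_g).
\end{equation}
Let $g\in L$ and $Y=Q_g\cap R$. Using (\ref{sep}), then (\ref{super}), and then (\ref{sep}) together with $f\notin Q_g$, we get
\begin{align*}
W(J_g)+W(M_g)&=W(Q_g\cap L)+W(P_g\cap Y)+W(P_g\cup Y)\\
&\ge W(Q_g\cap L)+W(Y)+W(P_g)=W(Q_g)+W(P_g).
\end{align*}
The case $g\in R$ is symmetric. For $g=f$ we have $Q_f=L\cup R$, and by (\ref{sep}) both sides of (\ref{uncross}) equal $W(L)+W(R)+W(P_f\cap L)+W(P_f\cap R)$.

By (\ref{uncross}), $\Gamma(J)+\Gamma(M)\ge\Gamma(\tau)+\Gamma(\sigma)$. Lemma \ref{tour} gives $\Gamma(M)\le\Gamma(\sigma)$, so $\Gamma(J)\ge\Gamma(\tau)$. For $g\in H\setminus H'$ we have $L\subseteq P_g$, hence $J_g=P_g$, and these terms cancel. For $g\in H'$ we have $J_g\subseteq P_g\cup L\subseteq H'$. The restriction of $J$ to $H'$ therefore has gain
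\[
\sum_{g\in H'}c_gW(J_g)\ge\sum_{g\in H'}c_gW(P_g)=\Gamma^*(H').
\]
By Lemma \ref{tour} applied to $H'$, some optimal sequence for $H'$ has $J_f\supseteq L$ as the set of predecessors of $f$. $\Box$

\medskip
To use the lemma we must break ties consistently. Number the edges $e_1,\dots,e_{n-1}$ and add $\varepsilon^i$ to the weight of the pair formed by the endpoints of $e_i$. Two different sequences for a subtree differ in the completion time of some edge, so their costs differ by a nonzero polynomial in $\varepsilon$. For all sufficiently small $\varepsilon>0$, every subtree $H$ thus has a unique optimal sequence $S(H)$, which is also optimal for the original weights. Let $e(H)$ be its last edge. In the rest of this section sequences are compared under the perturbed weights. The perturbation is symbolic, and only unperturbed numbers are stored.

With each edge $g$ of a sequence we store its \emph{marginal weight} $W(P_g\cup\{g\})-W(P_g)$. We use the merging procedure of \cite{Av}, which remains linear under the perturbation.

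\begin{lem}\label{merge}
Let $f$ be an edge of a subtree $H$, with sides $L$ and $R$. Given $W(H)$ and the sequences $S(L),S(R)$ with their marginal weights (where $S(\emptyset)$ is empty), the best sequence for $H$ that ends with $f$, and its marginal weights, can be found in $O(n)$ time. Two sequences for $H$ with known marginal weights can be compared in $O(n)$ time.
\end{lem}

\textbf{Proof}. See Appendix. $\Box$

\medskip
For $f\in H$ and an endpoint $v$ of $f$, let $H(f,v)$ be the side of $f$ at $v$. Put $\beta(H,f,v)=1$ if there is a subtree $H'$ with
\[
H(f,v)\cup\{f\}\subseteq H'\subsetneq H\qquad\mbox{and}\qquad e(H')\in H(f,v),
\]
and put $\beta(H,f,v)=0$ otherwise. Call $f$ a \emph{candidate} for $H$ if $\beta(H,f,v)=0$ for both endpoints $v$ of $f$.

\begin{obs}\label{cand}
The edge $e(H)$ is a candidate for $H$.
\end{obs}

\textbf{Proof}. Let $f=e(H)$ and $H(f,v)\cup\{f\}\subseteq H'\subsetneq H$. By Lemma \ref{exchange} and uniqueness, $S(H')$ builds all of $H(f,v)$ before $f$. Hence $e(H')\notin H(f,v)$. $\Box$

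\begin{alg}\label{algo}~\\
For $p=1$ to $n-1$, and for every subtree $H$ with $p$ edges:\\
\hspace*{1.5em}1. Compute $W(H)$ and all values $\beta(H,f,v)$.\\
\hspace*{1.5em}2. For each candidate $f$, find the best sequence for $H$ that ends with $f$.\\
\hspace*{1.5em}3. Store the best of these sequences as $S(H)$.\\
Output $S(T)$.
\end{alg}

\begin{thm}\label{maintree}
On a tree with a fixed number $l$ of leaves, Algorithm \ref{algo} solves Problem A and can be implemented in $O(n^{l+1})$ time.
\end{thm}

A single subtree may have many candidates, so we bound their total number.

\begin{lem}\label{count}
There are at most $n^l$ subtrees, and at most $3n^l$ pairs $(H,f)$ such that $f$ is a candidate for $H$.
\end{lem}

\textbf{Proof}. A subtree is determined by its leaves, of which there are at most $l$. This gives the first bound, which also covers the pairs with $f=e(H)$.

Now let $f=(v,u)$ be a candidate for $H$ with $f\ne e(H)$. Name the endpoints so that $e(H)\in L:=H(f,v)$, and let $R=H(f,u)$. There are $2(n-1)$ choices of $(f,v)$; fix one. Let $l_v$ and $l_u$ be the numbers of leaves of $T$ in the components of $T-f$ that contain $v$ and $u$. Both are positive, and $l_v+l_u=l$.

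The set $L$ is the union of initial segments of the $l_v$ paths from $v$ to these leaves. It is determined by the number of edges it has on each path, so there are at most $n^{l_v}$ choices of $L$. Fix $L$ as well, and describe $R$ by $l_u$ numbers in the same way. Suppose that two different sets $R',R$ occur and agree in their first $l_u-1$ numbers. Then one contains the other, say $R'\subsetneq R$. The subtree $H'=L\cup\{f\}\cup R'$ has $e(H')\in L$. Hence $\beta(L\cup\{f\}\cup R,f,v)=1$, although $f$ is a candidate for this subtree. This contradiction shows that at most $n^{l_u-1}$ sets $R$ occur.

Altogether there are at most $2(n-1)n^{l-1}$ pairs with $f\ne e(H)$. $\Box$

\medskip
\textbf{Proof of Theorem \ref{maintree}}. Correctness follows from Observation \ref{cand} by induction on $|H|$.

We keep the data for the subtrees in an array indexed by sorted lists of leaves, padded to length $l$ by repeating the last leaf. The address of a given subtree is found in $O(n)$ time, and all subtrees are listed and sorted by size in $O(n^{l+1})$ time. In $O(n^2)$ time we also tabulate on which side of each edge of $T$ every other edge lies.

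Consider Step 1, which is trivial for $|H|=1$. Let $|H|\ge2$, and call an edge of $H$ \emph{pendant} if it is incident to a leaf of $H$. For a pendant edge $y$, the set $H-y$ is a subtree, and $W(H)$ is obtained from $W(H-y)$ by adding fewer than $n$ weights. Every proper subtree of $H$ lies in $H-y$ for some pendant edge $y$. Hence, for $f=(v,u)$, we have $\beta(H,f,v)=1$ if and only if some pendant edge $y\in H(f,u)$ satisfies
\[
e(H-y)\in H(f,v)\qquad\mbox{or}\qquad\beta(H-y,f,v)=1.
\]
There are at most $l$ pendant edges, so Step 1 takes $O(n)$ time per subtree. By Lemma \ref{merge}, Steps 2 and 3 take $O(n)$ time per candidate. Lemma \ref{count} now gives the bound. $\Box$

\begin{cor}
If $G$ is a path, Problem A is solvable in $O(n^3)$ time.
\end{cor}

\begin{rem}\label{central}
Central instances are solvable in $O(n^l)$ time by a longest path computation on the states used in the proof of Theorem \ref{hardtree}, since each value $W(x)$ is a sum of $O(l^2)$ precomputed prefix sums. A lower bound above $n^l$ would therefore need other instances.
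\end{rem}

\section{The case of a general network with few relevant pairs}

\subsection{A fixed-parameter algorithm}

The algorithm of \cite{Av} enumerates the positions of the branching vertices of a solution. We enumerate only the order in which the terminals are joined, and find the branching vertices by the recursion of Dreyfus and Wagner \cite{DW}, in the form with subset-dependent edge costs used by Erickson, Monma and Veinott \cite{EMV}. When there is a depot, the subproblem for a fixed order is a Steiner tree problem with service rates, as in \cite{CNS}.

Regard $(U,\mathcal R)$ as a graph. A \emph{plan} is an ordered list $\pi=(p_1,\dots,p_s)$ of r-pairs that form a maximal forest of this graph. Here $s\le k-1$ is the same for all plans, so there are at most $\min\{r!,r^{k-1}\}$ plans.

Fix a plan. For $j\in[1:s+1]$, let $\rho_j$ be the total weight of the r-pairs whose vertices lie in different components of $(U,\{p_1,\dots,p_{j-1}\})$; thus $\rho_{s+1}=0$. For $X\subseteq U$, let $j(X)$ be the least $j$ such that $p_j$ has exactly one vertex in $X$, with $j(X)=s+1$ if there is none. Put $\mu(X)=\rho_{j(X)}$.

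Let $d$ denote distance in $G$. For nonempty $X\subseteq U$ and $v\in V$ define
\begin{align}
\Psi(X,v)&=\min_{\emptyset\ne Y\subsetneq X}\{\Phi(Y,v)+\Phi(X\setminus Y,v)\}\qquad(|X|\ge2),\label{split}\\
\Phi(X,v)&=\min_{z\in V}\{\Psi(X,z)+\mu(X)d(z,v)\},\label{send}
\end{align}
where $\Psi(\{u\},v)$ is $0$ for $v=u$ and $+\infty$ otherwise. Let $Z(\pi)=\min_v\Phi(U,v)$.

\begin{lem}\label{upper}
For every plan $\pi$, the recursion yields a schedule of cost at most $Z(\pi)$.
\end{lem}

\textbf{Proof}. Tracing the minima gives a binary tree of subsets of $U$, whose root is $U$ and whose leaves are the singletons. Each node $X$ has a vertex $z_X$ that attains the minimum in (\ref{send}), and $z_{\{u\}}=u$. For $X\ne U$, let $\Pi_X$ be a shortest path from $z_X$ to the vertex of the parent of $X$. Since $\mu(U)=0$,
\[
Z(\pi)=\sum_{X\ne U}\mu(X)\cdot(\mbox{length of }\Pi_X).
\]
In stage $j=1,\dots,s$, build the still missing edges of all paths $\Pi_X$ with $j(X)=j$. Let $p_j=\{u,v\}$. The nodes that contain exactly one of $u,v$ have $j(X)\le j$, and their paths form a walk from $u$ to $v$. So $p_j$ is connected by the end of stage $j$. Consequently, the unconnected r-pairs have weight at most $\rho_j$ during stage $j$, and none remain after stage $s$. The claim follows from (\ref{cost}). $\Box$

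\begin{lem}\label{lower}
Some plan $\pi$ satisfies $Z(\pi)\le Z^*$.
\end{lem}

\textbf{Proof}. Take an optimal schedule that builds a spanning tree $F$. Scan the r-pairs in nondecreasing order of connection times, and keep each pair that forms no cycle with those kept before. This gives a plan $\pi$. No pair counted in $\rho_j$ is scanned before $p_j$, so none is connected earlier than $p_j$.

Root $F$ arbitrarily. Let $X_v$ be the set of terminals in the subtree rooted at $v$, and put $X_e=X_v$ for the edge $e$ from $v$ to its parent. If $j=j(X_e)\le s$, then $e$ lies on the path in $F$ between the vertices of $p_j$. While $e$ is being built, $p_j$ is therefore unconnected, and so are all pairs counted in $\rho_j$. By (\ref{cost}), $Z^*\ge\sum_{e\in F}\mu(X_e)c_e$.

The recursion implies $\Phi(\{v\},v)=0$ for $v\in U$, and
\[
\Phi(X\cup Y,v)\le\Phi(X,v)+\Phi(Y,v),\qquad \Phi(X,v)\le\Phi(X,z)+\mu(X)c_{(z,v)}
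\]
for disjoint nonempty $X,Y$ and any edge $(z,v)$. By induction from the leaves, whenever $X_v\ne\emptyset$ the value $\Phi(X_v,v)$ is at most the sum of $\mu(X_e)c_e$ over the edges below $v$. At the root this gives $Z(\pi)\le Z^*$. $\Box$

\medskip
By the two lemmas, a plan that minimizes $Z(\pi)$ yields an optimal schedule. For one plan, all evaluations of (\ref{split}) take $O(3^kn)$ time. For one set $X$, all evaluations of (\ref{send}) amount to one run of Dijkstra's algorithm with edge lengths $\mu(X)c_e$ and initial labels $\Psi(X,z)$, which takes $O(m+n\log n)$ time \cite{FT}. Generating a plan and computing its values $\mu(X)$ take $O(3^kn)$ time. Since $r\le k^2$, we have proved the following result.

\begin{thm}\label{maingen}
On a general network with $r$ relevant pairs and $k\le2r$ terminals, Problem A can be solved in time
\[
O\Bigl(\min\{r!,r^{k-1}\}\bigl(3^kn+2^k(m+n\log n)\bigr)\Bigr)\le 2^{O(k\log k)}(m+n\log n).
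\]
In particular, for every fixed $r$ it can be solved in $O(m+n\log n)$ time.
\end{thm}

In \cite{Av}, the bound $O(m+n\log n)$ was obtained for two r-pairs with a common vertex.

\subsection{A matching lower bound}

\begin{thm}\label{hardgen}
Let $\gamma$ be a positive, computable, nondecreasing and unbounded function. Unless FPT${}={}$W[1], Problem A cannot be solved in $2^{(r\log r)/\gamma(r)}n^{O(1)}$ time, even if all r-pairs have a common vertex and all data are polynomially bounded integers.
\end{thm}

The rest of this section proves the theorem by a reduction from MULTICOLORED CLIQUE with $K\ge3$ classes of size $N\ge2$. We encode a vertex by the order of a few terminals. Permutations are used to store information in other superexponential lower bounds as well, e.g.\ in \cite{LMS,So}.

For each pair of classes introduce a \emph{group}, and number the groups $1,\dots,g$, where $g=\binom K2$. The \emph{options} of a group are the edges between its two classes; we may assume that every group has one. For any two groups $a<b$ that share a class, introduce a \emph{cell} $(a,b)$. There are fewer than $K^3/2$ cells. A choice of options $\theta_1,\dots,\theta_g$, one per group, is \emph{consistent} if for every cell $(a,b)$ the edges $\theta_a,\theta_b$ have the same endpoint in the shared class. A multicolored clique exists if and only if a consistent choice does.

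Let $q$ be the least integer with $q!\ge N$, and encode the vertices of each class by distinct permutations of $[1:q]$. Each cell $(a,b)$ has $2q$ \emph{items}. Group $a$ owns $q$ of them, with weights $1,\dots,q$. Group $b$ owns the other $q$, which have weight 1 and are called \emph{separators} $1,\dots,q$. Let $w_i$ be the weight of item $i$, and $\Omega$ the total weight of all items.

Divide $[0,\Omega]$ into intervals of length $q(q+3)/2$, one per cell. A permutation $\kappa$ of $[1:q]$ defines a \emph{layout} of a cell's interval, in which each item occupies a subinterval whose length is its weight. From left to right we place the item of group $a$ with weight $\kappa(1)$, separator 1, the item of group $a$ with weight $\kappa(2)$, separator 2, and so on.

Let $\theta$ be an option of the owner of item $i$. The endpoint of $\theta$ in the shared class of the cell of $i$ determines a permutation, and hence a layout. Let $x_i(\theta)$ be twice the midpoint of the subinterval of $i$ in this layout; it is a positive integer. When a choice of options is fixed we write simply $x_i$. Similarly, any order $\tau$ of all items places them consecutively in $[0,\Omega]$, and we let $y_i=y_i(\tau)$ be twice the midpoint of the subinterval of $i$. Integrating $t^2$ over $[0,\Omega]$ shows that
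\begin{equation}\label{moment}
\sum_iw_iy_i^2=C_0:=\frac13\Bigl(4\Omega^3-\sum_iw_i^3\Bigr)\qquad\mbox{for every }\tau.
\end{equation}

\begin{obs}\label{tile}
A choice of options is consistent if and only if some order $\tau$ satisfies $y_i=x_i$ for all items $i$.
\end{obs}

\textbf{Proof}. If the choice is consistent, the two groups of each cell use the same layout, and we take the left-to-right order. Conversely, if $y_i=x_i$ for all $i$, then the subintervals prescribed by the options do not overlap. Suppose that in cell $(a,b)$ group $a$ uses $\kappa$ and group $b$ uses $\kappa'$. The items of $a$ leave $q$ non-adjacent unit gaps in the cell, and the separators must fill these gaps from left to right. Hence $\kappa(1)+\dots+\kappa(j)=\kappa'(1)+\dots+\kappa'(j)$ for every $j$, and $\kappa=\kappa'$. $\Box$

\medskip
The network has a depot $o$, a vertex for each item, a \emph{hub} $h_\theta$ for each option $\theta$, and an \emph{anchor} $z_a$ for each group $a$. The r-pairs are $\{o,i\}$ with weight $w_i$ for each item $i$, and $\{o,z_a\}$ with weight $A_a=g+3-a$ for each group $a$. For an option $\theta$ of group $a$, put
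\[
S_\theta=\sum_{i\ \mathrm{owned\ by}\ a}w_ix_i(\theta)\bigl(4\Omega+2w_i-x_i(\theta)\bigr).
\]
Let $S^*$ be the largest of all values $S_\theta$, let $\lambda_a=\Omega+\sum_{b\ge a}A_b$, and let $Q=\sum_a\lambda_a$. For each option $\theta$ of each group $a$, the network has the following edges, each with a \emph{base length} and a \emph{correction}.
\[
\begin{array}{l|c|c}
\mbox{edge}&\mbox{base length}&\mbox{correction}\\\hline
(o,h_\theta)&1&\lfloor Q(S^*-S_\theta)/\lambda_a\rfloor\\
(h_\theta,z_a)&1&0\\
(h_\theta,i),\ i\mbox{ owned by }a&w_i&4Qw_ix_i(\theta)
\end{array}
\]
The length of an edge is $B$ times its base length plus its correction. Here $B$ exceeds by one the product of the total weight of the r-pairs and the sum of all corrections.

By (\ref{cost}), the cost of a schedule is $B$ times its \emph{base cost} plus its \emph{correction cost}, these being its costs under the two kinds of lengths. The base cost is an integer and the correction cost lies in $[0,B)$. So an optimal schedule has minimum base cost.

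We consider only schedules in which each edge attaches a new vertex to the component of $o$ and the last edge attaches a terminal. Such a schedule is \emph{canonical} if, for some choice of options, it first builds $(o,h_{\theta_a}),(h_{\theta_a},z_a)$ for $a=1,\dots,g$ in this order, and then attaches the items, in some order $\tau$, to the chosen hubs of their owners.

\begin{lem}\label{canon}
The schedules of minimum base cost are exactly the canonical ones.
\end{lem}

\textbf{Proof}. In this proof all times refer to base lengths. The hubs, the anchor and the items of a group form a component of $G-o$, so the first of them to be attached is a hub, attached from $o$. The time needed to attach a terminal does not depend on the hub used. If a group has further attached hubs, we can omit them and attach its terminals from the first hub. This delays no terminal and advances the last one. So a schedule of minimum base cost attaches exactly one hub $h_a$ in each group $a$.

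In such a schedule, attaching a vertex $v$ takes time $p_v=1$ for a hub or an anchor, and $p_v=w_v$ for an item. Let $C(v)$ be the time at which $v$ becomes attached. The sum $\sum_vp_vC(v)=\frac12\bigl((\sum_vp_v)^2+\sum_vp_v^2\bigr)$ does not depend on the schedule. Subtracting it from the base cost leaves
\[
\sum_a\bigl((A_a-1)C(z_a)-C(h_a)\bigr)=\sum_a(g+1-a)C(z_a)+\sum_a\bigl(C(z_a)-C(h_a)\bigr).
\]
Each term of the last sum is at least 1. The $j$-th anchor to be attached is attached no earlier than time $2j$, and the coefficients $g+1-a$ are positive and strictly decreasing. The minimum is therefore attained exactly when $C(z_a)=2a$ and $C(h_a)=2a-1$ for all $a$. $\Box$

\medskip
\textbf{Proof of Theorem \ref{hardgen}}. We compute the correction cost of a canonical schedule from (\ref{cost}). When $(o,h_{\theta_a})$ is started, the unconnected weight is $\lambda_a$. These edges together contribute $Q\sum_a(S^*-S_{\theta_a})-\eta$, where the rounding error $\eta$ satisfies $0\le\eta<\sum_a\lambda_a=Q$. When the edge to item $i$ is started, the unconnected weight is $\Omega-(y_i-w_i)/2$. This edge contributes
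\[
Qw_ix_i(4\Omega+2w_i-2y_i)=Qw_i\bigl((x_i-y_i)^2-y_i^2+x_i(4\Omega+2w_i-x_i)\bigr).
\]
Summing and using (\ref{moment}), we find that the correction cost is
\[
Q(gS^*-C_0)+Q\sum_iw_i(x_i-y_i)^2-\eta.
\]
Since the $x_i$ and $y_i$ are integers, this is at most $Q(gS^*-C_0)$ if and only if $x_i=y_i$ for all $i$. Let $Z_0$ be the common base cost of the canonical schedules. By Observation \ref{tile} and Lemma \ref{canon}, a multicolored clique exists if and only if
\[
Z^*\le BZ_0+Q(gS^*-C_0).
\]

The construction takes time polynomial in $K$ and $N$, all numbers are polynomially bounded in $n$, and $q\le r\le2K^3q$. Also $q\log q=O(\log N)$, because $(q-1)!<N$. Suppose that an algorithm as in the theorem exists. If $q\ge K$ and $\gamma(q)\ge K^3$, then
\[
\frac{r\log r}{\gamma(r)}\le 2q\log(2q^4)=O(\log N)
\]
with an absolute constant, and the algorithm decides the clique instance in $(KN)^{O(1)}$ time. Otherwise $q$, and hence $N\le q!$, is bounded by a computable function of $K$, and we use exhaustive search. Thus MULTICOLORED CLIQUE is fixed-parameter tractable, and FPT${}={}$W[1]. $\Box$

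\section{Conclusions}

On trees with a fixed number $l$ of leaves, an exchange property reduces the time needed for Problem A from $O(n^{l+2})$ to $O(n^{l+1})$, and the exponent cannot be made independent of $l$ unless FPT${}={}$W[1]. On general networks the problem is fixed-parameter tractable in the number $r$ of relevant pairs. Under the same assumption, the factor $2^{O(r\log r)}$ is optimal in the sense of Theorem \ref{hardgen}, both for Problem A and for expanding search.

We have not determined the best exponent on trees. In particular, it is open whether the bound $O(n^l)$ of Remark \ref{central} extends to all instances, and whether paths admit an algorithm that is nearly quadratic.

\vspace{0.3in}
\textbf{APPENDIX}

\medskip
\textbf{Proof of Lemma \ref{tour}.} For $a\in H$, let $D^a$ be obtained from $D$ by reversing every arc that goes from an out-neighbor of $a$ to an in-neighbor of $a$. We call this a \emph{pivot} at $a$. It leaves $D_a$ unchanged. It replaces $D_g$ by $D_g\cap D_a$ if $g\to a$, and by $D_g\cup D_a$ if $a\to g$. Collecting the two terms that belong to each arc of $D$ and using (\ref{super}), we get
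\begin{align*}
&\sum_{a\in H}c_a\bigl(\Gamma(D^a)-\Gamma(D)\bigr)\\
&\qquad=\sum_{g\to a}c_gc_a\bigl(W(D_g\cap D_a)+W(D_g\cup D_a)-W(D_g)-W(D_a)\bigr)\ge0.
\end{align*}
Suppose that $D$ has maximum gain among all tournaments on $H$. Then no term on the left is positive, so all are zero. Thus every pivot again gives a tournament of maximum gain.

Call $a$ \emph{settled} if no arc goes from an out-neighbor of $a$ to an in-neighbor of $a$; equivalently, $a$ lies on no directed triangle. A pivot at $a$ settles $a$. If $a$ is settled, every directed triangle lies entirely among its in-neighbors or entirely among its out-neighbors. Pivots reverse only arcs of directed triangles, so after any further pivot $a$ is still settled and has the same in-neighbors.

Now pivot at $f$, and then at every other element of $H$. The result has maximum gain and no directed triangle. It is therefore a sequence, and the predecessors of $f$ in it are the elements of the original set $D_f$. So the maximum gain of a tournament is $\Gamma^*(H)$, and both claims follow. $\Box$

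\medskip
\textbf{Proof of Lemma \ref{merge}.} A \emph{block} is a nonempty set of consecutive edges of a sequence. Its \emph{density} is its total marginal weight divided by its total length. We use the following result of Averbakh \cite[Lemma 3.3 and Procedure 3.8]{Av}, which rests on Sidney's decomposition theory \cite{Si}. Take optimal sequences for $L$ and $R$, and split each into blocks by repeatedly removing an initial block of maximum density. Merge the two lists of blocks in nonincreasing order of density and append $f$. The result is a best sequence for $H$ among those ending with $f$.

We apply this to the perturbed weights. The perturbation adds $\varepsilon^i$ to the marginal weight of $e_i$. If two disjoint blocks have equal unperturbed densities, the denser one is thus the one that contains the edge of smaller least index. So two disjoint blocks can be compared in constant time if we keep the unperturbed weight, the length and the least edge index of each block.

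To split a sequence, scan its edges and push each on a stack as a new block. After each push, unite the top two blocks as long as the top one is denser. This takes $O(n)$ time and compares only disjoint blocks. When a block is united with a denser block that follows it, the new density lies strictly between the old ones. By induction, every proper initial part of a block is less dense than the block. At the end the densities decrease along the sequence, so each block is a maximum-density initial block of what remains after the earlier ones are removed. The two lists are then merged with $O(n)$ further comparisons of disjoint blocks.

By (\ref{sep}), the edges of $L\cup R$ keep their marginal weights, and the marginal weight of $f$ is $W(H)$ minus their sum. Finally, the perturbed cost of a sequence is its unperturbed cost plus $\sum_{e_i\in H}\varepsilon^iC_i$, where $C_i$ is the completion time of $e_i$. The coefficients of this polynomial are computed, and compared lexicographically, in $O(n)$ time. $\Box$

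\end{document}
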